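\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title{On the approximability of unlabeled\\ multi-robot motion planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding whether a team of interchangeable robots can be moved to a given set of targets is PSPACE-hard, and the known efficient algorithms for general polygons assume spare room around the start and target positions. We show that no such assumption is needed if some robots may be taken out of the workspace. Consider $m$ congruent discs, or translating squares, in a polygon with $n$ vertices, possibly with holes. Suppose only that each component of the free space contains as many targets as starts. We prove that after removing $O(\sqrt{mn})$ suitably chosen robots, the rest can be moved to distinct targets. For squares this bound is tight. We also prove that, however large $n$ is, a constant fraction of the robots can be kept. Both plans are found in polynomial time. Consequently, the largest number of robots that can be routed has a constant-factor approximation, whose ratio tends to $1$ when the optimum is large compared with $n$. Along the way we show that the exact problem is polynomial in polygons with holes, with no clearance from the obstacles, once the starts are a sufficiently large constant apart and so are the targets.
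\end{abstract}

\section{Introduction}\label{sec:intro}
A fleet of identical robots often has to fill a set of positions, and it does not matter which robot goes where. This is \emph{unlabeled} multi-robot motion planning. It is usually posed as an all-or-nothing question, so that one stuck robot makes an instance infeasible. An operator who can take a few robots off the floor would ask a different question: how many must be taken off before the others can do the job? We answer this question for arbitrarily dense configurations in arbitrary polygonal workspaces.

\subsection{Related work}
We begin with hardness. In the \emph{labeled} problem every robot has its own target. Hopcroft et al.~\cite{hss} proved it \textsc{pspace}-hard for rectangles of various sizes, and Hearn and Demaine~\cite{hd} did so for dominoes. Solovey and Halperin~\cite{sh} showed that the unlabeled problem is \textsc{pspace}-hard for unit squares among polygonal obstacles. Abrahamsen et al.~\cite{abb} extended this to unit squares in a simple polygon and to unit discs in a polygon with holes.

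The efficient algorithms treat discs of radius $1$ under two kinds of assumptions. A \emph{separation} is a lower bound on the distances among the start and target positions. A \emph{clearance} is a lower bound on their distances from the obstacles. Adler et al.~\cite{adler} solve the problem in simple polygons with separation $4$. Banyassady et al.~\cite{ban} reduce the required distance between a start and a target to $3$. For polygons with holes, Solovey et al.~\cite{syzh} assume separation $4$ and clearance $\sqrt5$. Farhana et al.~\cite{ffg} obtain a range of trade-offs, from separation $2$ with clearance $2$ to separation about $3.291$ with clearance about $1.354$.

Solovey and Halperin~\cite{sh} asked whether the efficiency of such algorithms comes from the separation or from the absence of labels, and took their hardness result as a sign that some mitigating assumption is essential. Abrahamsen and Halperin~\cite{ten} list the gap between the easy and the hard instances among their open problems.

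One may try to enforce the assumptions above by discarding robots. Enforcing separation $4$ can cost a constant fraction of the team. Enforcing a clearance can cost the whole team, since every robot may touch a wall. We know of no earlier guarantee on the number of robots that can be routed in a general instance.

\subsection{Contribution}
Our robots are translates of a disc or of a fixed centrally symmetric convex polygon, such as the squares of~\cite{sh}. A robot cannot leave its component of the free space, so we call an instance \emph{balanced} if each component contains equally many starts and targets. For a balanced instance with $m$ robots in a polygon with $n$ vertices, possibly with holes, we prove the following.
\begin{itemize}
\item After $O(\sqrt{mn})$ suitable robots are removed from the workspace, the others can be routed to distinct targets (Theorem~\ref{thm:sqrt}). For squares this bound is tight, even in simple polygons (Theorem~\ref{thm:lower}).
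\item A constant fraction of the robots can be routed after the others are removed, however complicated the workspace is (Theorem~\ref{thm:main}).
\item If the starts are pairwise at least $85$ robot radii apart, and so are the targets, then we can decide whether all the robots can be routed, and find a motion if there is one (Theorem~\ref{thm:sep}). No clearance is needed.
\end{itemize}
All the algorithms run in polynomial time. Table~\ref{tbl} compares them with earlier ones. We have not optimized the constants.

\begin{table*}
\footnotesize\centering
\begin{tabular}{|c||c|c|c||c|}
\hline
Contributor & Workspace & Separation & Clearance & Robots routed\\
\hline\hline
Adler et al.~\cite{adler} & simple polygon & $4$ & none & all\\ \hline
Banyassady et al.~\cite{ban} & simple polygon & $4$ (start--target: $3$) & none & all\\ \hline
Solovey et al.~\cite{syzh} & with holes & $4$ & $\sqrt5$ & all\\ \hline
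Farhana et al.~\cite{ffg} & with holes & $2$ & $2$ & all\\ \hline
Farhana et al.~\cite{ffg} & with holes & $\approx3.291$ & $\approx1.354$ & all\\ \hline
\textbf{this paper} & with holes & none & none & $\max\{\Omega(m),\,m-O(\sqrt{mn})\}$\\ \hline
\textbf{this paper} & with holes & $85$ (start--target: none) & none & all, whenever possible\\ \hline
\end{tabular}
\caption{Polynomial-time algorithms for balanced instances with unlabeled robots of radius $1$.}
\label{tbl}
\end{table*}

The first two results give a constant-factor approximation for the largest number of robots that can be routed. In a workspace of fixed complexity, all but a vanishing fraction of a large team can be routed. Nothing of the kind holds with labels: if labeled robots must reverse their order in a narrow corridor, only one of them can be kept. In this sense the absence of labels is by itself a source of tractability.

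Several ingredients are borrowed. We use the shifted grid of Hochbaum and Maass~\cite{hm} and a translation order in the spirit of Guibas and Yao~\cite{gy}. Moving many robots aside at once to open a passage appears in~\cite{ffg}. Sweeping from starts to targets with a small buffer is familiar from models in which objects are lifted out of the plane~\cite{bd,gfy}. The reduction to pebbles on a graph follows Adler et al.~\cite{adler}. The main new steps are a way to simulate lifting inside a tightly packed region (Lemma~\ref{lem:cell}), a topological lemma that lets two robots pass each other (Lemma~\ref{lem:tether}), and the lower bound.

Section~\ref{sec:prel} defines the problem. Section~\ref{sec:sqrt} proves the $O(\sqrt{mn})$ bound. Section~\ref{sec:frac} treats separated instances and derives the constant fraction. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prel}
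Fix a norm $\|\cdot\|$ on the plane whose unit ball is a disc or a centrally symmetric convex polygon. All distances are measured in this norm, and constants in $O(\cdot)$ may depend on it. A robot at position $x$ occupies the open ball of radius $1$ around $x$.

The workspace $\W$ is a closed bounded polygon with $n$ vertices, possibly with holes. The points outside $\W$ are \emph{obstacle points}. A position is \emph{free} if no obstacle point is at distance less than $1$ from it. The free positions form the compact set $\F$.

\begin{definition}
A finite set $X\subset\F$ is a \emph{free multi-configuration} if its points are pairwise at distance at least $2$. A \emph{motion} consists of continuous paths, one per robot, along which the robots stay in $\F$ and pairwise at distance at least $2$. We write $X\equiv Y$ if some motion starts at the set $X$ and ends at the set $Y$.
\end{definition}

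A motion remains a motion when it is reversed and when some robots are erased from it. We abbreviate $X\cup\{p\}$ to $X+p$. An \emph{instance} consists of $\W$ and two free multi-configurations of size $m$, the starts $S$ and the targets $T$.

\begin{definition}
To \emph{route} $k$ robots is to give sets $S'\subseteq S$ and $T'\subseteq T$ of size $k$ and a motion from $S'$ to $T'$. The robots of $S\setminus S'$ are absent from the workspace. The largest possible $k$ is denoted by $\OPT$.
\end{definition}

Summing over the connected components $K$ of $\F$, we have
\[
\OPT\le U:=\sum_K\min\{|S\cap K|,\,|T\cap K|\}.
\]
The instance is \emph{balanced} if $U=m$. Discarding surplus starts and targets turns any instance into a balanced one with $U$ robots.

We use two standard facts. First, $\F$ has complexity $O(n)$, and in particular $O(n)$ components~\cite{klps}. Second, consider a semi-algebraic set in a fixed dimension, described by polynomials of bounded degree. Its components are semi-algebraic and path-connected, and the components and semi-algebraic paths inside them can be computed in polynomial time~\cite{bpr}.

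We also use the following observation. If $x,y\in\F$ and $\|x-y\|<2$, then the segment $xy$ lies in the interior of $\W$, because it is covered by the two robots.

\section{Routing all but $O(\sqrt{mn})$ robots}\label{sec:sqrt}
We clear a network of aisles that divides the workspace into convex cells. We then show that, in effect, a robot can \emph{jump} between any two positions of a component that are far from the aisles. Finally we arrange a sequence of jumps that leads from starts to targets.

Throughout this section the instance is balanced. We assume $m\ge n$, since otherwise there is nothing to prove, and put $L=\lceil\sqrt{m/n}\,\rceil$.

\subsection{Aisles and cells}
Consider the grid formed by the lines $x\in a+L\mathbb Z$ and $y\in b+L\mathbb Z$, where $a,b\in\{0,\dots,L-1\}$. A given point is within distance $12$ of the grid for an $O(1/L)$ fraction of the pairs $(a,b)$. Fix a pair for which only $O(m/L)$ points of $S\cup T$ are this close. From now on we subdivide only the grid squares that contain a point of $S\cup T$.

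Whenever a vertex of $\W$ lies in the interior of such a square, cut the square from top to bottom by the vertical segment through the vertex. This yields rectangles with no vertex in their interiors. The edges of $\W$ that enter a rectangle form noncrossing chords of it, and so divide it into convex pieces. We keep the pieces that lie in $\W$. The chords bounding a piece are its \emph{walls}.

Let $k$ be the number of pieces with at least three walls. Join an interior point of each of them to the midpoints of its walls. On each edge of $\W$, contract a subsegment containing all these midpoints. The result is a simple planar bipartite graph with $n+k$ vertices and at least $3k$ edges. Hence $3k\le2(n+k)$, that is, $k\le2n$. Cut each of these $k$ pieces by a segment from a lowest corner to a highest corner.

The interiors of the resulting pieces are the \emph{cells}. Let $\Gamma$ be the union of the grid and the at most $3n$ cutting segments. Each cell is convex, and its boundary consists of walls and parts of $\Gamma$. A free position in a cell is \emph{inner} if its distance from $\Gamma$ is at least $10$, and \emph{deep} if that distance is at least $12$.

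\begin{lemma}\label{lem:cells}
The cells have the following properties.
\begin{enumerate}
\item All but $O(\sqrt{mn})$ points of $S\cup T$ are deep.
\item A free position at distance less than $2$ from a deep position of a cell $C$ is an inner position of $C$.
\item Every cell $C$ has a unit vector $u$ such that the robot at $x+tu$ lies in $C$ for all inner $x\in C$ and all $t\in[0,8]$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cutting segment has length $O(L)$. By an area argument, $O(L)$ points of $S\cup T$ lie within distance $12$ of it. So $O(m/L+nL)=O(\sqrt{mn})$ points fail to be deep.

For the second property, the segment joining the two positions lies in the interior of $\W$ and at distance more than $10$ from $\Gamma$. It therefore does not leave $C$.

For the third, choose $u$ to have a nonnegative scalar product with the inward normal of every wall of $C$. If there are at most two walls, take $u$ parallel to one of them and choose its sign to suit the other. If $C$ is the left or right part of a piece cut between a lowest and a highest corner, take $u$ pointing right or left, respectively. The robot at $x$ meets neither the walls nor $\Gamma$, so it lies in $C$. As it moves by up to $8u$, it stays on the inner side of the line of every wall and does not reach $\Gamma$. Hence it never meets the boundary of $C$.
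\end{proof}

\subsection{Simulating jumps}
The robots in a cell may be packed so tightly that none can pass another. Since they are interchangeable, we can pass their roles along instead.

\begin{lemma}\label{lem:cell}
Let $X+p$ and $X+q$, with $p,q\notin X$, be free multi-configurations of inner positions of a cell $C$. Then $X+p\equiv X+q$ by a motion that keeps all the robots in $C$ and consists of $O(|X|+1)$ translations of groups of robots.
\end{lemma}
\begin{proof}
Take $u$ from Lemma~\ref{lem:cells}. Let $v$ be a unit vector at which a line parallel to $u$ supports the unit ball. Write each vector as $z=\alpha v+f(z)u$; this defines a linear function $f$. The convex function $t\mapsto\|\alpha v+tu\|$ attains its minimum $|\alpha|$ at $t=0$. It follows that
\begin{align}
f(z)\ge0,\ t\ge0&\ \Longrightarrow\ \|z+tu\|\ge\|z\|,\label{eq:a}\\
|f(z)|\ge4&\ \Longrightarrow\ \|z\|\ge2,\label{eq:b}
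\end{align}
where \eqref{eq:b} uses $|f(z)|\le\|z\|+|\alpha|\le2\|z\|$.

By reversibility we may assume $f(p)\le f(q)$. Let $z_1,\dots,z_{k-1}$ be the points $z\in X$ with $f(p)<f(z)\le f(q)$, in order of nondecreasing $f$. Put $z_0=p$ and $z_k=q$.

First translate by $8u$, as one group, the robot at $p$ and all robots with $f>f(p)$. Call these robots \emph{high} and the others \emph{low}. No collision occurs, by \eqref{eq:a}.

Next, for $i=0,\dots,k-1$, move the high robot at $z_i+8u$ along three segments,
\[
z_i+8u\ \to\ z_i+4u\ \to\ z_{i+1}+4u\ \to\ z_{i+1},
\]
after which it counts as low. During step $i$ the low robots stand on points of $X$ other than $z_{i+1}$, all with $f\le f(z_i)$. The other high robots stand on points $z+8u$, where $z\in X\setminus\{z_i\}$ and $f(z)\ge f(z_{i+1})$. On the first segment, \eqref{eq:a} excludes collisions with high robots and \eqref{eq:b} excludes collisions with low ones. On the second, \eqref{eq:b} excludes both. On the third, \eqref{eq:b} excludes collisions with high robots and \eqref{eq:a} excludes collisions with low ones.

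Finally translate the remaining high robots back by $8u$, which is safe by \eqref{eq:a}. The robots now occupy $X+q$. They have stayed in $C$ by Lemma~\ref{lem:cells} and the convexity of $C$.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $X+p$ and $X+q$, with $p,q\notin X$, be free multi-configurations of deep positions. If $p$ and $q$ lie in the same component of $\F$, then $X+p\equiv X+q$, and a motion can be computed in polynomial time.
\end{lemma}
\begin{proof}
For each cell $C$ that meets $X$, let $I_C$ be its set of inner positions. These sets are compact and pairwise disjoint. By Lemma~\ref{lem:cells}, a free position outside all of them is at distance at least $2$ from $X$.

Let the extra robot follow a path $\gamma$ in $\F$ from $p$ to $q$. When it first meets some $I_C$, at a point $x$, let $x'$ be the last point of $\gamma$ in $I_C$. Each of $x,x'$ is either an endpoint of $\gamma$ or a limit of free positions outside all these sets. So both are at distance at least $2$ from $X$. Apply Lemma~\ref{lem:cell} to $X\cap C$, $x$ and $x'$. The robots of the other cells lie inside their own cells and are not disturbed. We reach $X+x'$ and continue along $\gamma$. Each cell is used at most once.
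\end{proof}

\subsection{From jumps to a motion plan}
\begin{theorem}\label{thm:sqrt}
In every balanced instance, $m-O(\sqrt{mn})$ robots can be routed in polynomial time.
\end{theorem}
\begin{proof}
Discard the starts and targets that are not deep, and then restore the balance in each component. This loses $O(\sqrt{mn})$ robots. The deep positions of one cell lie in one component of $\F$, by convexity. Deep positions of different cells are at distance at least $2$. We can therefore treat the components one after another.

Consider a component with $k$ remaining starts and $k$ remaining targets. A position that is both a start and a target counts as two points. List the $2k$ points cell by cell, and by $x$-coordinate within each cell. Read the list cyclically, beginning right after a prefix that minimizes the number of targets minus the number of starts. Then every initial part of the reading contains at least as many targets as starts.

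For $0\le j\le2k$, let $H_j$ consist of the targets among the first $j$ points read and the starts among the other points. Then $|H_j|\ge k$. One of $H_j,H_{j+1}$ contains the other, so also $|H_j\cap H_{j+1}|\ge k$.

Say that two points of $H_j$ \emph{conflict} if their distance is less than $2$. One of them is then a target that has been read, the other is a start that has not, and both lie in the same cell. In the original list there are at most two places where a read point and an unread point are adjacent. One such place lies between the two conflicting points. Let $z$ be the point just before that place. It lies in the same cell as the conflicting points, and its $x$-coordinate lies between theirs. Thus both points lie in the grid square of $z$, within distance $O(1)$ of the vertical line through $z$. It follows that at most $B=O(L)$ points of $H_j$ are involved in conflicts.

Delete these points to obtain a free multi-configuration $H'_j$. Then $H'_0$ is the set of starts, $H'_{2k}$ is the set of targets, and
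\[
|H'_j\cap H'_{j+1}|\ge k-2B .
\]
Keep any $\max\{k-2B,0\}$ of the robots. Suppose that they occupy a subset of $H'_j$. While some robot stands outside $H'_{j+1}$, the set $H'_j\cap H'_{j+1}$ has a vacant point, and by Lemma~\ref{lem:jump} the robot can jump there. After at most $k$ jumps the robots occupy a subset of $H'_{j+1}$. After $2k$ such rounds they all stand on targets.

Over the $O(n)$ components, this last step loses $O(nL)=O(\sqrt{mn})$ robots. There are $L^2$ grids to try, $O(m)$ grid squares to subdivide and $O(m^2)$ jumps, so the running time is polynomial.
\end{proof}

\section{Routing a constant fraction of the robots}\label{sec:frac}
Theorem~\ref{thm:sqrt} says nothing when $n$ is much larger than $m$. In that case we thin the team until it is well separated. The difficulty is that a robot can reach through a narrow gap between obstacles and block a passage that it cannot enter from there. Exchanging roles with the blocked robot is then of no use. We show that a blocker which can travel a constant distance can always get out of the way.

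\subsection{Letting a robot pass}
The \emph{territory} $R_p$ of a free position $p$ is the connected component of $\{z\in\F:\|z-p\|\le6\}$ that contains $p$.

\begin{lemma}\label{lem:tether}
Let $y:[0,1]\to R_p$ be a path with $y(0)=p$ and $\|y(1)-p\|=6$. Let $x:[0,1]\to\F$ be a path with $\|x(\tau)-y(\tau)\|<2$ for all $\tau$. Then $x$ meets $R_p$.
\end{lemma}
\begin{proof}
Let $\Sigma=\{z:\|z-p\|=3\}$, oriented counterclockwise. Both paths start inside $\Sigma$ and end outside it. Let $A$ be the union of the components of $\F\cap\Sigma$ that meet $y$. Then $A\subseteq R_p$. Suppose for contradiction that $x$ misses $A$. Then $A\ne\Sigma$, so $\F\cap\Sigma$ consists of finitely many disjoint closed arcs, some of which may be points.

Prolong each arc of $A$ slightly along $\Sigma$ at both ends, adding only non-free points and keeping the arcs disjoint. Each new endpoint $z$ has an obstacle point $o$ with $\|z-o\|<1$. Prolong the arc further by the segment $zo$, which contains no free point. We obtain oriented paths $\alpha_1,\dots,\alpha_k$ that begin and end at obstacle points. They lie in the region $2<\|z-p\|<4$, and their free points are exactly the points of $A$.

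Let $\lambda$ be the loop formed by $y$, the segment $y(1)x(1)$, the reverse of $x$, and the segment $x(0)y(0)$. Every segment $x(\tau)y(\tau)$ lies in $\W$, so $\lambda$ is contractible in $\W$. It therefore has winding number $0$ around every obstacle point. Up to sign, the algebraic intersection number of $\lambda$ with $\alpha_i$ is the difference of the winding numbers around the two ends of $\alpha_i$. Hence it is $0$ for every $i$.

Now count the intersections directly. The segment $x(0)y(0)$ is at distance less than $2$ from $p$, and $y(1)x(1)$ is at distance more than $4$ from $p$. So these segments miss every $\alpha_i$. The path $x$ misses them by assumption. The path $y$ meets them exactly where it meets $\Sigma$, and near those points they coincide with $\Sigma$. The sum of the intersection numbers is therefore the intersection number of $y$ with $\Sigma$, which is $\pm1$. This is a contradiction.
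\end{proof}

\begin{lemma}\label{lem:dodge}
Suppose that $R_p$ contains a point at distance $6$ from $p$. Let $\gamma:[0,1]\to\F\setminus R_p$ be a semi-algebraic path whose endpoints are at distance at least $8$ from $p$. Then there is a motion of two robots in which one goes from $\gamma(0)$ to $\gamma(1)$ while staying on $\gamma$, and the other starts and ends at $p$ while staying in $R_p$.
\end{lemma}
\begin{proof}
Let $\beta:[0,1]\to R_p$ be a semi-algebraic path from $p$ to a point at distance $6$. Consider the closed semi-algebraic set
\[
D=\{(s,t)\in[0,1]^2:\|\gamma(s)-\beta(t)\|\ge2\}.
\]
It contains the sides $s=0$ and $s=1$ of the square. By planar duality, either these two sides are connected in $D$, or the complement of $D$ contains a path $(s(\tau),t(\tau))$ from the side $t=0$ to the side $t=1$. In the second case $x=\gamma\circ s$ and $y=\beta\circ t$ contradict Lemma~\ref{lem:tether}. So $D$ contains a path from $(0,0)$ to $(1,0)$, which gives the motion.
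\end{proof}

\subsection{Well-separated instances}
Call an instance \emph{well separated} if any two starts are at distance at least $85$, and so are any two targets. Call a component of $\F$ \emph{small} if its diameter is less than $34$, and \emph{large} otherwise. A robot in a small component may block another component wherever it stands~\cite[Lemma~4]{ban}, so the algorithm has to recognize balanced instances that have no solution.

\begin{theorem}\label{thm:sep}
For a well-separated instance one can decide in polynomial time whether $S\equiv T$, and compute a motion if so. A motion always exists if the instance is balanced and the components containing starts are all large or all small.
\end{theorem}
\begin{proof}
We may assume that the instance is balanced. An occupied small component contains exactly one start and one target. We call it a \emph{gate component} and its robot a \emph{gate}. The other robots are \emph{travelers}.

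\emph{Separating starts from targets.} Suppose that a target $t$ in a large component is at distance less than $17$ from a start $s$. The component is not contained in the open ball of radius $17$ around $s$. So we can move $t$ in $\F$ until its distance from $s$ first equals $17$. On the way it stays within distance $34$ of where it began. Doing this for all such targets causes no collision, and gives a new target set $T^*\equiv T$.

The points of $S\cup T^*$ in large components are called \emph{stations}. Since $85-34-34=17$, any two distinct stations or gate components are at distance at least $17$. In particular, the territories of the stations are disjoint. Each of them contains a point at distance $6$ from its station, because the component is large. Gates never collide with one another, and a gate moves freely whenever no traveler is at distance less than $2$ from its component.

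\emph{The station graph.} A \emph{trip} from a station $p$ to a station $q$ is a motion of the gates and a single traveler, in which the traveler goes from $p$ to $q$ and avoids the territories of all other stations. The initial and final positions of the gates are immaterial, since the gates move freely at those times. Let $G$ be the graph on the stations in which $p$ and $q$ are adjacent if there is a trip between them.

To compute $G$, note that only one gate matters at a time. Let $M_{pq}\subset\mathbb R^4$ consist of the pairs $(x,g)$ with the following two properties.
\begin{itemize}
\item The position $x$ is free and lies in no territory $R_z$ of a station $z\ne p,q$.
\item If $x$ is at distance less than $2$ from a gate component $K$, then $g\in K$ and $\|x-g\|\ge2$.
\end{itemize}
A trip yields a path in $M_{pq}$ from $(p,0)$ to $(q,0)$: let $g$ follow the gate near the traveler, and interpolate while the traveler is far from all gate components. Conversely, a semi-algebraic path in $M_{pq}$ yields a trip. It comes closer than $2$ to a gate component during finitely many time intervals. Before each of them the traveler pauses while the gate moves to $g$. So both $G$ and the trips are computable in polynomial time.

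We claim that $S\equiv T^*$ if and only if every component of $G$ contains equally many starts and targets.

\emph{Necessity.} Take a motion from $S$ to $T^*$, and erase all travelers but one, which goes from $s$ to $t$. Put $p=s$. If $p\neq t$, consider the last time the traveler is in $R_p$, and the first later time at which it is in the territory of a station $q$. Extend this part of the motion by a path from $p$ in $R_p$ and a path to $q$ in $R_q$. The result is a trip. Continue with $q$ in place of $p$. No station repeats, so we obtain a path from $s$ to $t$ in $G$. Thus the motion matches starts to targets within the components of $G$.

\emph{Sufficiency.} Suppose that all travelers stand on stations, that $p$ is occupied, and that its neighbor $q$ is vacant. Perform a semi-algebraic trip from $p$ to $q$. For another occupied station $z$, the traveler is at distance less than $8$ from $z$ during finitely many maximal time intervals. The gates can be kept still during each of them, and the traveler avoids $R_z$. Replace each such part of the trip by the motion of Lemma~\ref{lem:dodge}. The two robots involved stay within distance $8$ of $z$, so they meet no other robot.

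Hence the travelers can be moved like pebbles along edges of $G$ into vacant vertices. In a connected graph, any placement of unlabeled pebbles can be turned into any other of the same size. Indeed, take a path from an occupied vertex that should be vacant to a vacant vertex that should be occupied. Move the last pebble on the path to its end, the preceding pebble to the place just vacated, and so on. This corrects both ends and changes nothing else. After $O(m^2)$ trips the travelers are in place, and the gates can move to their targets. This proves the claim.

If there are no gates, the argument for necessity applies to any path in $\F$ between two stations. The stations of each component of $\F$ then form one component of $G$, and balance suffices. If there are no travelers, the condition of the claim is vacuous.
\end{proof}

\subsection{From separated to arbitrary instances}
\begin{theorem}\label{thm:main}
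There is a constant $C$, depending only on the shape of the robots, such that in every instance at least
\[
\max\Bigl\{\frac{U}{30000},\ U-C\sqrt{nU}\Bigr\}
\]
robots can be routed in polynomial time. If $\OPT>0$, this is at least a $\max\{1/30000,\ 1-C\sqrt{n/\OPT}\}$ fraction of $\OPT$.
\end{theorem}
\begin{proof}
Pass to a balanced instance with $U$ robots. The second term is given by Theorem~\ref{thm:sqrt}.

For the first term, pair the starts with the targets within each component. Keep the pairs in large components or the pairs in small components, whichever are more numerous. Repeatedly select a remaining pair $(s,t)$, and discard every pair whose start is within distance $85$ of $s$ or whose target is within distance $85$ of $t$. By comparing areas, each selection uses up at most $2\cdot86^2$ pairs. So at least $U/(4\cdot86^2)\ge U/30000$ pairs are selected. They form a balanced well-separated instance whose occupied components are all large or all small, and Theorem~\ref{thm:sep} routes them all.

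The last statement follows from $\OPT\le U$.
\end{proof}

\section{Lower bounds for square robots}\label{sec:lower}
In this section the robots are axis-parallel squares, rescaled to have side $1$. Two of them collide exactly when their centers differ by less than $1$ in both coordinates. We construct a room that is slightly too narrow for its columns of squares, so that one of its two end columns has to be left out. To change which one is left out, the robots need about twice as many vacancies.

\subsection{The room}
Fix an integer $h\ge2$, and put $w=3h+1$ and $\delta=1/8$. Let $H$ be the hexagon defined by $\delta\le x\le2w-1-\delta$ and
\[
2|y|\le h-1+\delta+\min\{x,\,2w-1-x\}.
\]
The \emph{room} is the Minkowski sum of $H$ with a closed square of side $1$ centered at the origin. It is a convex octagon whose free space is $H$. It is symmetric about the \emph{middle line} $x=w-1/2$.

For $0\le j\le w-1$, put $a_j=h+j$. Let $Y_j$ be the set of $a_j$ numbers that are spaced $1$ apart and placed symmetrically about $0$. The sets $Y_j$ and $Y_{j+1}$ are at distance $1/2$. Put $N=\sum_ja_j=5h(3h+1)/2$.

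The start set $S$ consists of the columns $\{j+\delta\}\times Y_j$ for $0\le j\le w-1$, and $\{2w-1-j+\delta\}\times Y_j$ for $1\le j\le w-1$. These columns lie in $H$ and are spaced $1$ apart. The target set $T$ is the mirror image of $S$ in the middle line. Both have $2N-h=15h^2+4h$ points.

\begin{lemma}\label{lem:room}
No free multi-configuration in $H$ contains two disjoint groups of $N-h+1$ squares, one with centers in $x\le w-1/2$ and the other with centers in $x\ge w-1/2$.
\end{lemma}
\begin{proof}
We use the following fact, denoted $(*)$. Suppose that the centers of some disjoint squares differ pairwise by less than $1$ in $x$, and satisfy $|y|\le(a_j-1)/2+e$ with $e<1/2$. Their $y$-coordinates are then at least $1$ apart. So there are at most $a_j$ of them, and if there are exactly $a_j$, each $y$-coordinate is within $e$ of $Y_j$.

Suppose that the two groups exist. Divide the left group into columns, where column $j$ contains the centers with $j-1/2<x\le j+1/2$. Fact $(*)$ applies to column $j$ with $e=5/16$. So the column has $a_j-v_j$ squares, where $v_j\ge0$ and $\sum_jv_j=h-1$.

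Call a square of column $j$ \emph{pushed} if $x\ge j+\delta$, and let $p_j$ be the number of these. All of column $0$ is pushed, so $p_0=h-v_0$.

For $j\le w-2$, consider the pushed squares of column $j$ together with the unpushed squares of column $j+1$. Their centers satisfy $j+\delta\le x<j+1+\delta$, and hence $|y|\le(a_{j+1}-1)/2+1/8$. By $(*)$,
\[
p_j+(a_{j+1}-v_{j+1}-p_{j+1})\le a_{j+1}.
\]
Thus $p_{j+1}\ge p_j-v_{j+1}$, and in particular every $p_j$ is at least $1$.

If $v_j=0$, the inequality is strict. Otherwise $(*)$ would put the $y$-coordinate of a pushed square of column $j$ within $1/8$ of $Y_{j+1}$ and also within $5/16$ of $Y_j$, whereas $1/8+5/16<1/2$.

At most $h-1$ indices have $v_j>0$. Summing the inequalities gives
\[
p_{w-1}\ge h+(w-1)-2(h-1)>2h .
\]
So more than $2h$ squares of the left group have $w-1+\delta\le x\le w-1/2$. By symmetry, more than $2h$ squares of the right group have $w-1/2\le x\le w-\delta$. Fact $(*)$ applies to all these squares together, with $j=w-1$ and $e=5/16$. It bounds their number by $a_{w-1}=4h$, a contradiction.
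\end{proof}

\subsection{The bounds}
\begin{theorem}\label{thm:lower}
For all integers $g\ge1$ and $h\ge2$ there is a balanced instance with $m=g(15h^2+4h)$ squares, in a simple polygon with $n=12g-4$ vertices, for which
\[
m-\OPT\ge g(h-1)\ge\sqrt{mn}/30 .
\]
\end{theorem}
\begin{proof}
First take one room. Suppose that there is a motion from $S'\subseteq S$ to $T'\subseteq T$, where $r\le h-2$ robots have been removed. Initially at least $N-r\ge N-h+2$ centers lie to the left of the middle line. At the end at most $N-h$ do, and none lies on the line. The $(N-h+1)$-st smallest $x$-coordinate varies continuously, so at some time it equals $w-1/2$. At that time $N-h+1$ centers satisfy $x\le w-1/2$, and the other $N-r-1\ge N-h+1$ satisfy $x\ge w-1/2$. This contradicts Lemma~\ref{lem:room}. So at least $h-1$ robots must be removed.

Now place $g$ rooms side by side, and join the facing vertical sides of consecutive rooms by horizontal slits of width $1/2$. No square can enter a slit, so the rooms are independent. The polygon is simple and has $8g+4(g-1)$ vertices. Finally, $mn\le204g^2h^2$, so $\sqrt{mn}\le15gh\le30g(h-1)$.
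\end{proof}

Theorem~\ref{thm:lower} limits how many robots can be routed at all. A standard repetition argument shows that the exponent $1/2$ is also best possible for the additive error of an efficient algorithm. It uses instances in which $m$ and $n$ are of similar size.

\begin{proposition}
For square robots and any fixed $0<\varepsilon<1/2$, it is \textsc{pspace}-hard to estimate $\OPT$ with additive error at most $(mn)^{1/2-\varepsilon}$.
\end{proposition}
\begin{proof}
Deciding whether $S\equiv T$ is \textsc{pspace}-hard for congruent axis-parallel squares in a simple rectilinear polygon~\cite[Theorem~2]{abb}. Given such an instance with $m_0$ robots and $n_0$ vertices, place $k$ copies side by side. Join a rightmost edge of each copy to a leftmost edge of the next by a slit narrower than a robot. Then $\OPT=m$ if the given instance is solvable, and $\OPT\le m-k$ otherwise. Moreover $mn\le k^2m_0(n_0+4)$. For a suitable $k$ polynomial in $m_0n_0$, the permitted error is less than $k/2$, and the estimate distinguishes the two cases.
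\end{proof}

\section{Concluding remarks}
We showed that a balanced unlabeled instance can be solved efficiently after removing $O(\sqrt{mn})$ robots, that this is tight for squares, and that a constant fraction of the robots can always be kept. The removed robots can be put down on the unused targets at the end. Thus every balanced instance is solved completely by a motion in the plane together with $O(\sqrt{mn})$ pick-and-place operations.

Three questions remain open. We do not know whether $\OPT$ has a polynomial-time approximation scheme when $n$ is unrestricted. Our lower bound is proved only for squares, and we do not know whether it holds for discs. Finally, we have not determined the smallest separation for which the exact problem for discs in polygons with holes is polynomial.

\end{document}
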